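\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OU}{\mathrm{OU}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Local and Global Flow Matching Are Computationally Incomparable\\
under Independent Sampling, Assuming One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local Flow Matching (LFM) replaces the single flow of Flow Matching (FM) by a chain of blocks between nearby distributions. Its guarantee assumes that every block reaches a small loss, and its motivation is that a smaller model suffices for this. We show that the saving can be superpolynomial, and that it can also be reversed. Consider LFM with independently sampled endpoints and first step size $\gamma$, where $\gamma=\infty$ is global FM. Assume that one-way functions secure against circuits exist. For any $\delta>0$ and any disjoint compact sets $E\subset(0,\infty]$ and $H\subset[0,\infty]$, we construct smooth data densities in growing dimension $d$ with two properties. If $\gamma\in E$, blocks of polynomial size reach loss and total variation generation error $\exp(-d^{\Omega(1)})$. If $\gamma\in H$, every model of polynomial size has excess loss at least $d^{1-\delta}$ on the first block. The coordinates of the data are pairwise independent standard normals. The separation comes from a resonance between a sample and its independent copy.
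\end{abstract}

\section{Introduction}

Flow Matching (FM) \cite{lipman,albergo} trains a generative model by least-squares regression of a velocity field. Its guarantees typically start from the hypothesis that this regression has a small $L^2$ error. Whether a model of moderate size can meet the hypothesis depends on the data, and also on the path along which the data are moved to noise.

Xu, Cheng and Xie \cite{lfm} proposed to change the path. Their Local Flow Matching (LFM) trains a sequence of blocks, each of which imitates one step of the Ornstein--Uhlenbeck (OU) process. Under regularity conditions, they prove that $O(\log(1/\varepsilon))$ blocks with $L^2$ error $\varepsilon$ give a $\chi^2$ generation error $O(\varepsilon^{1/2})$. The case for LFM over one global flow rests on a further idea, which they support by experiments: a block joins two nearby distributions, so a smaller model should be able to fit it. One would like to add this to the theorem, which leads to the following question.

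\begin{quote}
How much model size can locality save, and is a short block always at most polynomially harder than the global flow?
\end{quote}

The answer depends on how the endpoints of a block are drawn, and \cite{lfm} allows two ways. With \emph{dependent} sampling, a block started from an exact OU marginal is a reparametrized piece of the global problem. With \emph{independent} sampling, the convention of the original FM, a sample is mixed with a second sample of the data. We show that the resulting problems can be easy or hard in any prescribed pattern of step sizes.

Our contributions, all under the assumption that one-way functions exist, are the following.
\begin{itemize}
\item {\it Locality can save a superpolynomial factor}: For every fixed step size there are data on which LFM with independent sampling generates accurately with blocks of polynomial size, while every global FM model of polynomial size has excess loss at least $d^{1-\delta}$. For comparison, the zero field has loss $O(d)$.
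\item {\it Locality can cost a superpolynomial factor}: There are data on which global FM succeeds with polynomial size, while the same lower bound holds for every independently sampled first block below a prescribed length. Hence the error hypothesis of \cite{lfm} cannot be derived from the closeness of the endpoints, even when the global problem is easy.
\item {\it Arbitrary patterns}: Both facts follow from one theorem. Each block traces a curve in a quarter disk. Within a fixed region of the disk, we can place computational obstacles wherever we like. In particular, the easy and the hard first steps can include any two disjoint compact sets, provided that the easy set excludes zero.
\end{itemize}

\paragraph*{Notations}
The data are indexed by an integer $n\to\infty$, and the dimension $d$ is polynomial in $n$. A quantity is \emph{exponentially small} if it is $O(e^{-cn})$, and \emph{negligible} if it is eventually below every inverse polynomial. The positive constants $c,C$ and the polynomials written $\poly(n)$ may depend on the fixed parameters of the construction, but not on the block or the time. We write $q$ for the standard normal density, and $\|\cdot\|_I$ for the Euclidean norm of the coordinates in $I$.

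\subsection{Related works}

\paragraph{Guarantees for stepwise flows}
The convergence theorems for LFM \cite{lfm} and for flows based on the JKO scheme \cite{cheng} take the error of each block as given. We ask when that error is attainable with polynomial size. Dogariu and Bruna \cite{dogariu} show that OU supervision can be inefficient for shallow score networks. Our lower bounds are conditional, but apply to networks of every depth.

\paragraph{Hardness of diffusion models}
Song \cite{song} and Chewi et al.\ \cite{chewi} prove cryptographic hardness of estimating scores from samples. Montanari and Vu \cite{mv} show, under a conjectured information--computation gap, that a drift can be nearly optimal among efficient drifts and still sample incorrectly. Theorem~\ref{thm:lfm}(c) follows their formulation. These results concern the Gaussian noising path. Ghio et al.\ \cite{ghio} compare diffusion and autoregressive paths by methods of statistical physics. We know of no earlier superpolynomial separation in model size between local and global FM, in either direction.

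\paragraph{Closest construction}
Gupta et al.\ \cite{gupta} give data whose smoothed scores have small networks, but for which posterior sampling is hard. They store a seed and its image under a one-way function so that Gaussian noise erases the image first. A measurement that omits the seed coordinates then reverses the order. We borrow this idea, and their use of periodic encodings. In our setting there is no measurement to choose, and both ends of a block have identity covariance. The order must be reversed by the data themselves, and only at the prescribed step sizes. We achieve this with the carrier frequencies of Section~\ref{sec:registers}. We also use the standard XOR amplification of statistical distance, as in \cite{sv}.

\section{Preliminaries}

\paragraph{Local Flow Matching}
Let $\OU_t\mu$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,g$, where $X\sim\mu$ and $g\sim q$ are independent. Given $\mu$ and a step $\gamma\in[0,\infty]$, draw $x_l\sim\mu$ and set
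\[
x_r=e^{-\gamma}x_l'+\sqrt{1-e^{-2\gamma}}\,g,\qquad
\phi(s)=\alpha(s)x_l+\beta(s)x_r,\quad s\in[0,1].
\]
Here $x_l'$ is an independent copy of $x_l$ (independent sampling) or equals $x_l$ (dependent sampling, for which we require $\gamma>0$). As in \cite{lfm}, the interpolant $(\alpha,\beta)$ is $(1-s,s)$ or $(\cos\frac{\pi s}2,\sin\frac{\pi s}2)$. The target field and the \emph{loss} of a field $\hat v$ are
\[
v(z,s)=\E[\dot\phi(s)\mid\phi(s)=z],\qquad
\cL(\hat v)=\int_0^1\E\|\hat v(\phi(s),s)-v(\phi(s),s)\|^2\,ds .
\]
Thus $\cL$ is the population FM objective minus its minimum. The density $\rho_s$ of $\phi(s)$ satisfies $\partial_s\rho+\nabla\cdot(\rho v)=0$. Assumption~1 of \cite{lfm} is stated on a time interval of length $\gamma$, and its error bound reads $\cL\le\gamma\varepsilon^2$ in our units.

LFM starts from the data density $p_0=p$. Step $k$ fits a field to the problem with $\mu=p_{k-1}$ and step $\gamma_k$. The flow $T_k$ of that field defines $p_k=(T_k)_\#p_{k-1}$, which should approximate $p_k^*=\OU_{\gamma_k}p_{k-1}$. As in Algorithm~1 of \cite{lfm}, the last step is $\gamma_N=\infty$, so $N=1$ is global FM. The generated density is $q_0=(T_1^{-1}\circ\cdots\circ T_N^{-1})_\#q$.

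By a \emph{block} we mean a choice of sampling, interpolant, start time $t\in[0,\infty)$ and step $\gamma$, applied to $\mu=\OU_tp$. A \emph{first block} has $t=0$. Two blocks are close if they have the same sampling and interpolant and close values of $(t,e^{-\gamma})$.

\paragraph{Efficient fields}
A field has \emph{size} at most $M$ if a Boolean circuit with $M$ gates, reading truncated binary expansions of $(z,s)$, evaluates it within $2^{-n}$ whenever $\|z\|_\infty\le n$. A family of fields is \emph{efficient} if its size is polynomial in $n$. This includes networks with the usual Lipschitz activations and polynomially many weights of polynomial bit length.

\begin{assumption}\label{as:owf}
There are one-way functions secure against circuits of polynomial size.
\end{assumption}

By \cite{hill}, Assumption~\ref{as:owf} gives, for every polynomial $\ell=\ell(n)$, a \emph{pseudorandom generator} $G:\{\pm1\}^n\to\{\pm1\}^\ell$. This is a polynomial-time map such that every circuit family of polynomial size distinguishes $G(\zeta)$, for uniform $\zeta$, from a uniform string with only negligible advantage.

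\section{Construction}

\subsection{The trace of a block}\label{sec:trace}

Let $X,X'\sim p$ be independent. Every block can be written as
\[
\phi(s)=\sigma(s)Z(s),\qquad Z(s)=a(s)X+a'(s)X'+\Xi(s),
\]
where $\Xi$ is a centered Gaussian process, independent of $(X,X')$, and $\Xi(s)$ has covariance $(1-a^2-a'^2)I$. Primes label the copy, and dots denote time derivatives. The coefficients are
\[
\begin{array}{lll}
\text{independent:}&\sigma^2=\alpha^2+\beta^2,&(a,a')=e^{-t}(\alpha,\,e^{-\gamma}\beta)/\sigma,\\[2pt]
\text{dependent:}&\sigma^2=\alpha^2+\beta^2+2e^{-\gamma}\alpha\beta,&(a,a')=e^{-t}(\alpha+e^{-\gamma}\beta,\,0)/\sigma .
\end{array}
\]
We have $\sigma^2\in[1/2,2]$ and $\sigma(0)=\sigma(1)=1$. The first two derivatives of $\sigma,a,a'$ are bounded uniformly over blocks. We call $P(s)=(a(s),a'(s))$ the \emph{trace}. It lies in the quarter disk
\[
D=\{(a,a'):a,a'\ge0,\ a^2+a'^2\le1\},
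\]
and we write $\bar P=(a',a)$ for the reflection of $P$.

For $|P|<1$, Gaussian conditioning gives $\E[\dot\Xi\mid\Xi]=-\frac{P\cdot\dot P}{1-|P|^2}\Xi$. Hence $\E[\dot Z\mid Z]$ is determined by $(P,\dot P)$ and is linear in $\dot P$. Blocks that share an arc therefore have the same target on it, up to scaling and a change of time. Global FM traces the horizontal axis, and dependent sampling traces pieces of that axis. This recovers the familiar equivalence of Gaussian paths. Independent sampling traces quarter ellipses.

The construction uses the functions
\begin{equation}\label{eq:f}
f_\lambda(P)=1+2\lambda^2-(a+\lambda a')^2=\Phi(P)+(2-a'^2)\big(\lambda-\lambda_*(P)\big)^2,
\end{equation}
where
\[
\Phi(P)=1-\frac{2a^2}{2-a'^2},\qquad \lambda_*(P)=\frac{aa'}{2-a'^2}\in[0,1/2].
\]
Since $a^2+a'^2\le1$,
\begin{equation}\label{eq:third}
\Phi(P)<\tfrac13\iff 3a^2+a'^2>2\ \Longrightarrow\ a^2>\tfrac12\ \text{ and }\ \Phi(\bar P)\ge\tfrac13 .
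\end{equation}
Along every trace, $\Phi(P(s))$ has a positive derivative on $(0,1)$. Indeed, for independent sampling $1-\Phi=2e^{-2t}(1-u)/(2-e^{-2t-2\gamma}u)$, and for dependent sampling $1-\Phi=e^{-2t}(1-(1-e^{-2\gamma})u)$. In both cases $u=\beta^2/\sigma^2$, which has a positive derivative on $(0,1)$.

\subsection{Registers}\label{sec:registers}

Fix a finite set $\Lambda\subset[0,1/2]$ containing $0$, a margin $\eta>0$, and an integer $K\ge2/\eta$. Define $m,\tau,\omega$ by
\[
m=n^K,\qquad \tau=m^{-1/2}=e^{-3\omega^2/2}.
\]
Then $\tau^\eta\le1/n$ and $\omega=\Theta(\sqrt{\log n})$. A register is specified by \emph{thresholds} $(\theta_\lambda)_{\lambda\in\Lambda}$ such that
\begin{equation}\label{eq:thresholds}
\theta_\lambda<\tfrac13-\eta\quad(\lambda\in\Lambda),\qquad \theta_\lambda-\theta_0<\lambda^2\quad(\lambda\ne0).
\end{equation}
For $u\in\R^3$ let $S(u)=\sin u_1\sin u_2\sin u_3$. For a sign $b\in\{\pm1\}$ let
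\begin{equation}\label{eq:psi}
\psi_b(u)=1+b\,\tau^{1-\theta_0}S(\omega u)+\sum_{\lambda\in\Lambda\setminus\{0\}}\tau^{\lambda^2+\theta_0-\theta_\lambda}S(\lambda\omega u).
\end{equation}
All exponents are positive, so $1/2\le\psi_b\le3/2$ for large $n$. We store bits in four nested units.
\begin{itemize}
\item A \emph{site} with sign $b$ is a vector in $\R^3$ with density $\psi_bq$.
\item A \emph{cell} consists of $m$ independent sites with a common sign.
\item A \emph{group} consists of $n$ cells. It stores one bit, the product of their signs. The signs are uniform subject to this product.
\item A \emph{register} stores a string, using one independent group for each bit.
\end{itemize}

The terms in the sum \eqref{eq:psi} are \emph{carriers}. They contain no information. However, the product of a carrier of $X'$ with the signed term of $X$ oscillates along $X+\lambda X'$. This combination can be determined by $Z$ much more accurately than $X$ is, so a sign can stay readable after $X$ alone has been blurred. The relevant quantity turns out to be
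\[
V(P)=\max_{\lambda\in\Lambda}\big(\theta_\lambda-f_\lambda(P)\big).
\]
A register of $X$ is \emph{visible} at $P$ if $V(P)>\eta$, and \emph{hidden} if $V(P)<-\eta$. For a register of $X'$ we use $V(\bar P)$ instead. By \eqref{eq:third} and \eqref{eq:thresholds}, all registers of $X'$ are hidden when $\Phi(P)<1/3$, and all registers of $X$ are hidden otherwise.

\subsection{The data distribution}

A \emph{factor} consists of two registers with the same $\Lambda$ and $\eta$ but different thresholds. Draw a uniform seed $\zeta\in\{\pm1\}^n$. The \emph{seed register} stores $\zeta$, and the \emph{output register} stores $G(\zeta)$. The data density $p$ is a product of a bounded number of independent factors with common $K$ and $\ell\ge n^2$. Its dimension is $d=\Theta(n^{K+1}\ell)$.

If the seed is visible, a small model can read it and evaluate $G$. If the output is hidden, the model can ignore $G$. The difficult case is when the output passes from visible to hidden while the seed is hidden. We choose the thresholds so that each factor has this behavior near just one point of $D$ and its reflection.

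\section{Separation results}

We first separate individual blocks and then whole runs of LFM. The proofs are in Section~\ref{sec:proofs}.

\subsection{Easy and hard blocks}\label{sec:blocks}

Call a field \emph{regular} if it has the form $(\dot\sigma/\sigma)z+w(z,s)$, where $w$ is piecewise continuous in $s$, and $w$ and its first two $z$-derivatives are bounded by a polynomial in $n$. The flow of a regular field is a diffeomorphism.

\begin{theorem}[Prescribed easy and hard blocks]\label{thm:blocks}
Suppose that Assumption~\ref{as:owf} holds, and let $\delta\in(0,1)$. Let $\cE\subset D$ be compact and invariant under reflection. Let $\cH$ be a nonempty compact set of blocks, each of whose traces contains a point outside $\cE$ with $3a^2+a'^2>2$. Then there are smooth positive densities $p$ on $\R^d$, $d=\poly(n)$, with the following properties.
\begin{enumerate}
\item[(i)] The coordinates are pairwise independent standard normals. Moreover $p\le(3/2)^dq$ and $\|\nabla\log p(x)+x\|_\infty\le C\sqrt{\log d}$, and $p$ can be sampled efficiently.
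\item[(ii)] Every block with trace in $\cE$ has an efficient regular field with exponentially small loss.
\item[(iii)] For every polynomial size bound and all large $n$, every field of that size has loss at least $d^{1-\delta}$ on every block in $\cH$.
\end{enumerate}
\end{theorem}

By (i), the data satisfy the Gaussian envelope, score growth and moment conditions that \cite{lfm} imposes on $p_0$, with constants depending on $d$. Also by (i), the two ends of every block have mean zero and identity covariance.

\subsection{Consequences for generation}\label{sec:generation}

\begin{theorem}[Arbitrary pattern of step sizes]\label{thm:lfm}
Suppose that Assumption~\ref{as:owf} holds, and let $\delta\in(0,1)$. Let $E\subset(0,\infty]$ and $H\subset[0,\infty]$ be disjoint nonempty compact sets, and fix a finite $\gamma_0\in(0,\min E]$. There are densities $p$ as in Theorem~\ref{thm:blocks}(i) such that the following holds for LFM with independent sampling and either interpolant.
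\begin{enumerate}
\item[(a)] Let $\gamma_1\in E$, and let the schedule have polynomially many steps and end with $\gamma_N=\infty$. Then LFM can be run with efficient regular fields so that $\TV(p,q_0)$ and the loss of every step are exponentially small. The loss of step $k$ refers to the actual pushforward $p_{k-1}$.
\item[(b)] If $\gamma_1\in H$, every efficient field has loss at least $d^{1-\delta}$ in the first step, for large $n$.
\item[(c)] Let $\gamma_1\in H$ and $\gamma_1\ge\gamma_0$. For every efficient regular field for the first step, there is another whose loss is at most negligibly larger and for which $\TV(p_1,p_1^*)\to1$.
\end{enumerate}
With dependent sampling, the conclusion of (a) holds for every first step if $\infty\in E$. The conclusions of (b) and (c) hold for every $\gamma_1\ge\gamma_0$ if $\infty\in H$.
\end{theorem}

Part (c) shows that the loss bound matters for the transport itself. On an easy block, \emph{every} regular field with negligible loss reaches its target (Lemma~\ref{lem:stability}). On a hard block, minimizing the loss over efficient regular fields gives no such assurance. The choices $(E,H)=(\{\gamma\},\{\infty\})$ and $(E,H)=(\{\infty\},[0,\gamma])$ give the two separations.

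\begin{corollary}[Incomparability]
Under Assumption~\ref{as:owf}, fix $\gamma\in(0,\infty)$ and $\delta\in(0,1)$, and use independent sampling.
\begin{enumerate}
\item There are data on which LFM with first step $\gamma$ has exponentially small loss and generation error with efficient fields, while every efficient global FM field has loss at least $d^{1-\delta}$.
\item There are data on which an efficient global FM field has exponentially small loss and generation error. On the same data, for every first step $\gamma_1\in(0,\gamma]$, an efficient field can satisfy Assumption~1 of \cite{lfm} only if $\varepsilon^2\ge d^{1-\delta}/\gamma_1$.
\end{enumerate}
\end{corollary}

The second statement is uniform in $\gamma_1$, and $\mathcal W_2^2(p,p_1^*)\le2\gamma_1d$. The endpoints of the hard block can thus be arbitrarily close.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{sec:blocks}}

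We compare the data with variants in which other bits are stored. A \emph{bit law} is any joint law of the bits stored in $X$ and $X'$. Given the bits, the groups are generated independently as before. Each bit law has its own density $\rho_s$ and target field $v$. To \emph{free} a register is to replace its bits by fresh independent uniform bits, which makes its signs independent and uniform. Under the \emph{null law} all registers are free, and we write $\rho^0_s$ and $v^0$ for its density and field.

Let $Q_{b,b'}$ be the density of one cell of $\phi(s)$ when this cell has sign $b$ in $X$ and $b'$ in $X'$. Put
\[
Q_b=\tfrac12(Q_{b,+}+Q_{b,-}),\qquad L=\log(Q_+/Q_-).
\]
We \emph{decode} a sign as $\operatorname{sign}L$, and a bit as the product of the decoded signs of its group. The theorem rests on four lemmas, whose proofs follow the proof of the theorem.

\begin{lemma}[Placing an obstacle]\label{lem:geometry}
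Let a block have trace $P(\cdot)$, and let $s^\circ\in(0,1)$ satisfy $P(s^\circ)\notin\cE$ and $\theta:=\Phi(P(s^\circ))<1/3$. There is a set $\Lambda$ such that, for every small enough $\eta$, there are a factor with thresholds at most $\theta+3\eta$ and times $s_1<s_2$ with the following properties, stated for the registers of $X$.
\begin{enumerate}
\item[(a)] At every point of $\cE$, the output is hidden or the seed is visible.
\item[(b)] On every block near the given one, the output is visible on $[0,s_1]$ and hidden at $s_2$, the seed is hidden on $[s_1,1]$, and $\Phi<1/3$ on $[0,s_2]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Target fields]\label{lem:fields}
For every bit law, $v=(\dot\sigma/\sigma)z+w$ is regular and $\|w\|_\infty\le C\omega$. The density $\rho_s$ is within a factor $4^d$ of the density of $\mathcal N(0,\sigma^2I)$, and $\|\nabla\log\rho_s+z/\sigma^2\|_\infty\le C\omega$. If $X'$ is free and each register of $X$ is free or stores a fixed string, then $v$ is efficient, with these strings as additional inputs.
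\end{lemma}

\begin{lemma}[One cell]\label{lem:cell}
In a visible register of $X$, the probability under $Q_b$ that $bL\le2$ is exponentially small. In a hidden register of $X$, $\TV(Q_{+,b'},Q_{-,b'})\le1/2$ for both values of $b'$ and large $n$. The same holds with $X$ and $X'$ exchanged.
\end{lemma}

\begin{lemma}[Freeing a hidden register]\label{lem:free}
For any bit law, freeing a register that is hidden at time $s$ changes $\rho_s$ by an exponentially small amount in total variation. It changes $v(\cdot,s)$ by an exponentially small amount in $L^2$ of either density.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
For each block in $\cH$, the hypothesis and \eqref{eq:third} provide a time $s^\circ\in(0,1)$ as in Lemma~\ref{lem:geometry}. Finitely many of the resulting neighborhoods cover $\cH$. Let $p$ be the product of their factors, with one $K$ large enough for all of them and with
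\[
\ell=n^{\lceil(2K+3)/\delta\rceil}.
\]
The target field of $p$ is the direct sum of the target fields of its factors.

\medskip\noindent$\bullet$ Proof of (i).
Integrating out any one coordinate of a site removes every term $S$ in \eqref{eq:psi}. So, given the signs, any two coordinates are independent standard normals. The two bounds follow from $1/2\le\psi_b\le3/2$ and $\|\nabla\psi_b\|\le C\omega$. Sites are sampled by rejection from the Gaussian.

\medskip\noindent$\bullet$ Proof of (ii).
It suffices to treat one factor. At each point of $\cE$, one of $X,X'$ has both registers hidden. By Lemma~\ref{lem:geometry}(a) and the symmetry of $\cE$, the other has a hidden output or a visible seed. These conditions are open, $\cE$ is compact, and traces are uniformly Lipschitz. Hence $[0,1]$ splits into a bounded number of dyadic intervals, on each of which one alternative holds throughout. We define $\hat v$ on one such interval. By symmetry suppose that $X'$ is hidden, and free it using Lemma~\ref{lem:free}.

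If the output of $X$ is hidden, free it as well. The seed is uniform, so the result is the null law, and we take $\hat v=v^0$.

If the seed of $X$ is visible, let $v^\zeta=(\dot\sigma/\sigma)z+w^\zeta$ be the field when $X$ stores the fixed pair $(\zeta,G(\zeta))$. Let $\hat\zeta(z)$ be the decoded seed. Fix a $C^2$ piecewise polynomial $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Set
\[
\hat v(z,s)=\frac{\dot\sigma}{\sigma}z+w^{\hat\zeta(z)}(z,s)\prod_{\text{seed cells }i}\chi(L_i(z)).
\]
The product vanishes near each jump of $\hat\zeta$. By Lemma~\ref{lem:fields} and formula \eqref{eq:R} below, $\hat v$ is regular and efficient. By Lemma~\ref{lem:cell}, it equals $v^\zeta$ at $\phi(s)$ except with exponentially small probability. The target is $\E[v^\zeta\mid\phi(s)]$, so Jensen's inequality bounds the squared error by $\E\|\hat v-v^\zeta\|^2$, which is exponentially small.

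\medskip\noindent$\bullet$ Proof of (iii): efficient fields cannot improve on $v^0$.
Take a block in $\cH$ and a factor whose neighborhood contains it. Let $I$ be the coordinates of the output register of this factor. Let $J$ be any time interval on which, in this factor, the seed of $X$ and both registers of $X'$ are hidden. We claim that every efficient $\hat v$ satisfies
\begin{equation}\label{eq:optimal}
\int_J\E\|\hat v-v\|_I^2\,ds\ \ge\ \int_J\E\|v^0-v\|_I^2\,ds-\text{negligible}.
\end{equation}

First clip each coordinate of $\hat v-(\dot\sigma/\sigma)z$ to $[-C\omega,C\omega]$. By Lemma~\ref{lem:fields}, this does not increase the left side. Next free the three hidden registers. By Lemma~\ref{lem:free}, this changes both integrals by exponentially small amounts. Denote the resulting density and field by $\rho^G_s$ and $v^G$. Let $\rho^y_s$ and $v^y$ be the density and field when the output of $X$ stores a fixed $y$ and the other three registers are free. The other factors keep their original law.

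On the coordinates $I$, the conditional expectation of $v^y$ given $\phi(s)$ is $v^G$ when $y=G(\zeta)$, and is $v^0$ when $y$ is uniform. Define
\[
\Gamma(y)=\int_J\E_{\rho_s^y}\big[\|\hat v-v^y\|_I^2-\|v^0-v^y\|_I^2\big]\,ds .
\]
By orthogonality of conditional expectations,
\begin{align*}
\E_{y\text{ uniform}}\Gamma(y)&=\int_J\E_{\rho^0_s}\|\hat v-v^0\|_I^2\,ds\ \ge0,\\
\E_\zeta\Gamma(G(\zeta))&=\int_J\E_{\rho^G_s}\big[\|\hat v-v^G\|_I^2-\|v^0-v^G\|_I^2\big]\,ds .
\end{align*}

The integrand of $\Gamma$ is bounded in absolute value by some $B=\poly(n)$. Given $y$, a randomized circuit of polynomial size can draw $s$ uniformly from $[0,1]$, draw $z\sim\rho_s^y$, and evaluate this integrand, taking it to be zero if $s\notin J$. It does not need the seed, and $v^y,v^0$ are efficient on $I$ by Lemma~\ref{lem:fields}. It can therefore accept with probability $\frac12+\Gamma(y)/(2B)$. Finite precision and the event $\|z\|_\infty>n$ contribute exponentially small errors. By pseudorandomness, the two expectations of $\Gamma$ differ negligibly, which proves \eqref{eq:optimal}. The bound is uniform over blocks and fields of a given polynomial size, since the circuit can hard-wire a different choice for each $n$.

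\medskip\noindent$\bullet$ Proof of (iii): the loss of $v^0$ is large.
Take $J=[s_1,s_2]$, which is allowed by Lemma~\ref{lem:geometry}(b), and work within the chosen factor. Let $F(s)=\KL(\rho_s^G\|\rho_s^0)$.

Let $\Omega$ be the event that the decoded output lies in the range of $G$. At time $s_1$ the output is visible, so $\rho^G_{s_1}(\Omega)\to1$. Under the null law, the decoded bits are independent and each takes either value with probability at most $2/3$. Hence
\begin{equation}\label{eq:event}
\rho^0_{s_1}(\Omega)\le2^n(2/3)^\ell .
\end{equation}
Data processing then gives, for large $n$,
\[
F(s_1)\ge\rho^G_{s_1}(\Omega)\log\frac1{\rho^0_{s_1}(\Omega)}-\log2\ge\ell/3 .
\]
At time $s_2$ the output is hidden. The two densities are then exponentially close in total variation, and their log-ratio is $O(d)$. Thus
\[
F(s_2)\le\int(\rho^G_{s_2}-\rho^0_{s_2})\log(\rho^G_{s_2}/\rho^0_{s_2})\to0 .
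\]

The continuity equations give the identity (see \cite{abv})
\[
\dot F(s)=\E_{\rho_s^G}\big[(v^G-v^0)\cdot\nabla\log(\rho_s^G/\rho_s^0)\big].
\]
Lemma~\ref{lem:fields} justifies the integration by parts and bounds the norm of the gradient by $C\omega\sqrt d$. The difference $v^G-v^0$ vanishes outside $I$. By Cauchy--Schwarz and the choice of $\ell$,
\[
\int_{s_1}^{s_2}\E_{\rho_s^G}\|v^G-v^0\|_I^2\,ds\ \ge\ \frac{c\,\ell^2}{d\log n}
\ \ge\ \frac{c\,d}{n^{2K+2}\log n}\ \ge\ \frac{c\,n}{\log n}\,d^{1-\delta}.
\]
Together with Lemma~\ref{lem:free} and \eqref{eq:optimal}, this proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
Write $P^\circ=P(s^\circ)$ and $\lambda^\circ=\lambda_*(P^\circ)$. Let $\Lambda$ be a finite $\Delta$-net of $[0,1/2]$ containing $0$ and $\lambda^\circ$. We choose $\Delta$ small, and then $\eta$. All output thresholds are $\theta$. The seed threshold is $\theta-3\eta$ at $\lambda^\circ$ and $\theta+3\eta$ at every other $\lambda$. Condition \eqref{eq:thresholds} holds for small $\eta$.

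(a) Suppose that at a point $P$ the output is not hidden and the seed is not visible. Then
\[
\min_{\lambda\in\Lambda}f_\lambda(P)\le\theta+\eta,\qquad f_{\lambda^\circ}(P)\ge\theta-4\eta,\qquad
f_\lambda(P)\ge\theta+2\eta\quad(\lambda\ne\lambda^\circ).
\]
So the minimum is attained at $\lambda^\circ$. By \eqref{eq:f}, $\lambda^\circ$ is the point of $\Lambda$ nearest to $\lambda_*(P)$. Therefore
\begin{equation}\label{eq:near}
|\lambda_*(P)-\lambda^\circ|+|f_{\lambda^\circ}(P)-\theta|\le\Delta+4\eta .
\end{equation}
The left side is continuous on $D$ and vanishes only at $P^\circ$. Indeed, $f_{\lambda^\circ}(P)=\theta$ determines the positive number $a+\lambda^\circ a'$. The equation $\lambda_*(P)=\lambda^\circ$ reads $a'(a+\lambda^\circ a')=2\lambda^\circ$, so it then determines $a'$. The left side of \eqref{eq:near} is thus bounded below on $\cE$, and (a) holds when $\Delta$ and $\eta$ are small.

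(b) Let $\kappa(s)=f_{\lambda^\circ}(P(s))$. By \eqref{eq:f}, $\kappa(s^\circ)=\theta$ and $\dot\kappa(s^\circ)=\frac{d}{ds}\Phi(P(s))|_{s^\circ}>0$. Fix $r\in(0,s^\circ)$ such that $\kappa$ is strictly increasing on $[s^\circ-r,s^\circ]$. Fix also $s_2>s^\circ$ with $\Phi(P(s_2))<1/3$. Choose $\Delta$ so that $\Phi(P(s^\circ-r))+2\Delta^2<\theta$.

For $\lambda\ne\lambda^\circ$, equation \eqref{eq:f} and the monotonicity of $\Phi$ give $f_\lambda(P(s))>\theta$ on $[s^\circ,1]$. By continuity this extends to $[s^\circ-r',1]$ for some $r'\in(0,r]$. For all small $\eta$ we therefore have
\begin{gather*}
\min_{\lambda\in\Lambda}f_\lambda(P(s))<\theta-\eta\ \text{ on }[0,s^\circ-r],\qquad
\min_{\lambda\ne\lambda^\circ}f_\lambda(P(s))>\theta+4\eta\ \text{ on }[s^\circ-r',1],\\
\kappa(s^\circ-r')<\theta-2\eta,\qquad \Phi(P(s_2))>\theta+\eta .
\end{gather*}
Define $s_1\in(s^\circ-r',s^\circ)$ by $\kappa(s_1)=\theta-3\eta/2$. Then $\kappa\le\theta-3\eta/2$ on $[s^\circ-r,s_1]$, and $\kappa\ge\theta-3\eta/2$ on $[s_1,1]$. These inequalities give (b) for the given block. The conditions in (b) are strict inequalities on compact intervals, so they persist for nearby blocks.
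\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fields}]
Consider one site, and let $\E_0$ denote expectation when $X$ and $X'$ are standard normal. Given the signs, $Z$ has density $R_{b,b'}\,q$, where
\begin{equation}\label{eq:R}
R_{b,b'}(z)=\E_0[\psi_b(X)\psi_{b'}(X')\mid Z=z]\in[1/4,9/4].
\end{equation}
The corresponding field has
\[
w(\sigma z)=\sigma\,\E_0[\dot Z\,\psi_b(X)\psi_{b'}(X')\mid Z=z]\,/\,R_{b,b'}(z).
\]
Under $\E_0$ the variance of $Z$ is constant in time, so $\dot Z$ is independent of $Z$. For $U=\xi\cdot X+\xi'\cdot X'$, Gaussian conditioning gives
\begin{align}
\E_0[e^{iU}\mid Z=z]&=e^{-(\|\xi\|^2+\|\xi'\|^2-\|a\xi+a'\xi'\|^2)/2}\,e^{i(a\xi+a'\xi')\cdot z},\label{eq:character}\\
\E_0[\dot Ze^{iU}\mid Z=z]&=i(\dot a\xi+\dot a'\xi')\,\E_0[e^{iU}\mid Z=z].\notag
\end{align}
Thus $R_{b,b'}$ and the numerator of $w$ are explicit trigonometric sums with a bounded number of terms and frequencies $O(\omega)$. Their coefficients are $O(1)$ and $O(\omega)$, respectively. This proves the bounds when the signs are fixed.

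In general, $\rho_s$ is a mixture over the signs, and its score and field are posterior averages. The posterior weights are proportional to the prior times $\prod_{\text{sites}}R_{b,b'}$. The logarithm of this product has polynomially bounded first and second derivatives, uniformly in the signs. The bounds and regularity follow.

For the last claim, $b'$ is summed out within each cell, which leaves two explicit cell fields $w^+$ and $w^-$. They are averaged with the posterior of the sign $b_i$ of that cell. Put $r_i=\tanh(L_i/2)$. The posterior mean of $b_i$ is $r_i$ in a free group. In a group storing the bit $y$, it is
\[
\frac{r_i+y\prod_{k\ne i}r_k}{1+y\prod_kr_k}.
\]
Since $|L_i|\le m\log9$, the denominator is at least $e^{-\poly(n)}$, so polynomial precision suffices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
Expand $R_{b,b'}=R_\emptyset+bh+b'h'+bb'h''$. By \eqref{eq:thresholds}, $\|h''\|_\infty\le\tau^{2-2\theta_0}\le\tau/n$. Formula \eqref{eq:character} gives
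\[
h=\sum_{\lambda\in\Lambda}\tau^{1+f_\lambda(P)-\theta_\lambda}\,k_\lambda,
\]
where $k_0(z)=S(a\omega z)$ and, for $\lambda\ne0$,
\[
k_\lambda(z)=\prod_{j=1}^3\frac{e^{-2\lambda aa'\omega^2}\cos((a-\lambda a')\omega z_j)-\cos((a+\lambda a')\omega z_j)}{2}.
\]
The function $h'$ is given by the same formula at $\bar P$. Since $|k_\lambda|\le1$, we have $\|h\|_\infty\le C\tau^{1-V(P)}$.

If the register is hidden, changing $b$ changes $R_{b,b'}$ by at most $C\tau/n$. As $R_{b,b'}\ge1/4$, the $\chi^2$-divergence between the two cell laws is at most $(1+C\tau^2/n^2)^m-1=O(n^{-2})$. This proves the second claim.

Now let the register be visible. Then $\Phi(P)<1/3$, so $a^2>1/2$ and $X'$ is hidden. In particular $\|h'\|_\infty\le C\tau/n$. We claim that
\begin{equation}\label{eq:signal}
\|h\|_{L^2(q)}\ge c\,\tau^{1-V(P)}\ge c\,\tau n .
\end{equation}
The function $k_0$ is odd in $z_1$ and the other $k_\lambda$ are even, so $k_0$ is orthogonal to them. Also $\|k_0\|^2_{L^2(q)}\to1/8$. This proves \eqref{eq:signal} when the maximum defining $V(P)$ is attained at $0$.

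If the maximum is attained at $\lambda\ne0$, then
\[
2\lambda aa'+\lambda^2a'^2-2\lambda^2=f_0(P)-f_\lambda(P)\ge\theta_0-\theta_\lambda>-\lambda^2 .
\]
Since $1-a'^2\ge a^2$, this gives $a'>\lambda a/2$. So $a'$ is bounded below by a constant depending only on $\Lambda$. The frequencies $(a+\lambda a')\omega$, $\lambda\in\Lambda\setminus\{0\}$, are then separated from each other and from zero by $c\omega$. The factors $e^{-2\lambda aa'\omega^2}$ tend to zero. In one dimension,
\[
\int\cos(\nu x)\cos(\nu'x)q(x)\,dx=\tfrac12\big(e^{-(\nu-\nu')^2/2}+e^{-(\nu+\nu')^2/2}\big).
\]
Hence the Gram matrix of $(k_\lambda)_{\lambda\ne0}$ in $L^2(q)$ tends to $8^{-3}$ times the identity, uniformly in such $P$. This proves \eqref{eq:signal} in the remaining case.

It follows that $\|R_{+,b'}-R_{-,b''}\|_{L^2(q)}\ge c\tau n$ for all signs $b',b''$. Both functions are at most $9/4$, so the Hellinger affinity of the two site laws is at most $1-c\tau^2n^2$. Taking the $m$-th power and summing over $b',b''$ gives $\int\sqrt{Q_+Q_-}\le2e^{-cn^2}$. Finally, Markov's inequality gives $Q_b(bL\le2)\le e\int\sqrt{Q_+Q_-}$.
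\end{proof}

The proof of Lemma~\ref{lem:free} uses an elementary estimate, which we need again in Section~\ref{sec:proofs2}.

\begin{lemma}\label{lem:means}
Let $\mu,\mu'$ be laws of $(U,W)$, with $W$ real and $\TV(\mu,\mu')\le\epsilon$. Let $g(U)$ and $g'(U)$ be the conditional means of $W$ under $\mu$ and $\mu'$. If $W-g'(U)$ has fourth moment at most $B^4$ under both laws, then $\E_\mu(g-g')^2\le2B^2\sqrt\epsilon$.
\end{lemma}

\begin{proof}
All norms refer to $\mu$. Jensen's inequality gives $\|g-g'\|_4\le B$. H\"older's inequality gives
\[
\|g-g'\|_1=\int\operatorname{sign}(g-g')\,(W-g')\,d(\mu-\mu')\le(2B^4)^{1/4}(2\epsilon)^{3/4}=2B\epsilon^{3/4}.
\]
Now use $\|\cdot\|_2^2\le\|\cdot\|_1^{2/3}\|\cdot\|_4^{4/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Fix a coordinate $j$, and consider the law of $(\phi(s),\dot\phi_j(s))$. Free the groups of the register one at a time. For one group, condition on all stored bits and on all signs outside the group, including those of the other sample. Let $\nu_{i,\pm}$ be the law of the observed variables in its $i$-th cell, given the sign of that cell. If the group stores $y$, its law is
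\[
\bigotimes_{i=1}^n\frac{\nu_{i,+}+\nu_{i,-}}2+y\bigotimes_{i=1}^n\frac{\nu_{i,+}-\nu_{i,-}}2 .
\]
The first term is the law of a free group. The $i$-th signed measure in the second term has total variation norm $\TV(\nu_{i,+},\nu_{i,-})\le1$. By Lemma~\ref{lem:cell}, this is at most $1/2$ for every cell that does not contain $j$. So freeing one group costs at most $2^{-n}$ in total variation, and freeing the register costs at most $\ell2^{-n}$. Apply Lemma~\ref{lem:means} with $B=\poly(n)$, in either order, and sum over $j$.
\end{proof}

\subsection{Proofs in Section \ref{sec:generation}}\label{sec:proofs2}

The next lemma is a simple case of the interpolation argument of Huang, Huang and Lin \cite{huang}.

\begin{lemma}\label{lem:stability}
Let $\hat v$ be a regular field for a block, with flow $T$. Then $\TV(T_\#\rho_0,\rho_1)\le\poly(n)\,\cL(\hat v)^{1/4}$.
\end{lemma}

\begin{proof}
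Put $e=\hat v-v$, and let $\hat\rho_s$ be the density transported by $\hat v$ from $\rho_0$. The difference $u=\rho-\hat\rho$ solves $\partial_su+\nabla\cdot(u\hat v)=\nabla\cdot(\rho e)$ with $u_0=0$. Transport preserves the $L^1$ norm, so
\[
\|u_1\|_1\le\int_0^1\E\big[|\nabla\cdot e|+|e\cdot\nabla\log\rho_s|\big]\,ds .
\]
Integration by parts, regularity and Lemma~\ref{lem:fields} give
\[
\E(\nabla\cdot e)^2=-\E\big[e\cdot\big(\nabla(\nabla\cdot e)+(\nabla\cdot e)\nabla\log\rho_s\big)\big]\le\poly(n)\,(\E\|e\|^2)^{1/2}.
\]
The claim follows from Cauchy--Schwarz, Jensen's inequality and $\cL(\hat v)\le\poly(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lfm}]
Let $\cE$ consist of the traces of the independently sampled first blocks with step in $E$, their reflections, and the set $\{P\in D:|P|\le e^{-\gamma_0}\}$. Let $\cH$ consist of the independently sampled first blocks with step in $H$. If $\infty\in H$, add the dependently sampled first blocks with step in $[\gamma_0,\infty]$. Both sets are compact.

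Take a block in $\cH$ and a small $s^\circ>0$. Then $e^{-\gamma_0}<a(s^\circ)<1$. So $P(s^\circ)$ lies neither in the smaller disk nor on a reflected trace. On an independently sampled first block with step $\gamma$, the ratio $a'^2/(1-a^2)$ equals $e^{-2\gamma}$. On a dependently sampled one it equals $0$, as for $\gamma=\infty$. Since $E$ and $H$ are disjoint, $P(s^\circ)\notin\cE$.

Construct $p$ as in the proof of Theorem~\ref{thm:blocks}. Since $\Phi(P(0))=0$, we can take each $s^\circ$ and $\eta$ so small that
\begin{equation}\label{eq:small}
\theta+4\eta<\min\{1/3,\ 1-e^{-2\gamma_0}\}.
\end{equation}
Part (b) is then Theorem~\ref{thm:blocks}(iii).

\medskip\noindent$\bullet$ Proof of (a).
Put $t_k=\gamma_1+\dots+\gamma_k$, with $t_0=0$. The block with start time $t_{k-1}$ and step $\gamma_k$ has its trace in $\cE$. For $k\ge2$ this holds because $t_{k-1}\ge\gamma_0$. For dependent sampling with $\infty\in E$, it holds because $\cE$ contains the horizontal axis. Use the fields of Theorem~\ref{thm:blocks}(ii). A common invertible map preserves total variation, so Lemma~\ref{lem:stability} gives
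\[
\TV(p_k,\OU_{t_k}p)\le\TV(p_{k-1},\OU_{t_{k-1}}p)+Ce^{-cn}.
\]
All these distances are therefore exponentially small. In particular, so is $\TV(p,q_0)=\TV(p_N,q)$.

It remains to bound the loss relative to $p_{k-1}$. Along a regular field, $z/\sigma$ moves at polynomial speed, so every $p_k$ has polynomially bounded fourth moments. The laws of $(\phi(s),\dot\phi(s))$ built from $p_{k-1}$ and from $\OU_{t_{k-1}}p$ are exponentially close in total variation. By Lemma~\ref{lem:means}, the two target fields are exponentially close in $L^2$ of the first law. The difference between $\hat v$ and the second target is polynomially bounded, so its mean square is also exponentially small under the first law. The triangle inequality completes the proof of (a).

\medskip\noindent$\bullet$ Proof of (c).
Choose the factor and its output coordinates $I$ as in the proof of Theorem~\ref{thm:blocks}(iii). Given $\hat v$, let $\tilde v$ equal $v^0$ on $I$ and $\hat v$ elsewhere. This field is efficient and regular.

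With independent sampling, $a'^2=e^{-2\gamma_1}(1-a^2)$, and so $\Phi(\bar P(s))\ge1-e^{-2\gamma_1}$ for all $s$. With dependent sampling, $\Phi(\bar P(s))=1$. In both cases $\Phi(P(1))\ge1-e^{-2\gamma_1}$. By \eqref{eq:small}, $X'$ is hidden throughout the block, and $X$ is hidden at $s=1$.

On $J=[s_1,1]$, inequality \eqref{eq:optimal} shows that the replacement increases the loss at most negligibly. On $[0,s_1]$ the output is visible. Once $X'$ is freed, the target and $v^0$ on an output cell are both posterior averages of the cell fields $w^+$ and $w^-$. The expected posterior weight of the sign opposite to the decoded one is the probability of a decoding error. This also holds for the null posterior, because a single cell has the same distribution under both bit laws. By Lemma~\ref{lem:cell}, both fields are exponentially close in $L^2$ to the field of the decoded sign. Hence $\cL(\tilde v)\le\cL(\hat v)+\text{negligible}$.

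Under $\tilde v$, the coordinates $I$ evolve on their own, by a diffeomorphism that carries the $I$-marginal of $\rho^0_0$ to that of $\rho_1^0$. The event $\Omega$ in \eqref{eq:event}, taken at $s=0$, shows that the $I$-marginals of $p$ and $\rho^0_0$ have total variation distance tending to $1$. The same then holds for the $I$-marginals of $p_1$ and $\rho_1^0$. All registers are hidden at $s=1$, so the latter marginal is exponentially close to that of $p_1^*$ by Lemma~\ref{lem:free}. Thus $\TV(p_1,p_1^*)\to1$.
\end{proof}

\section{Discussion}

Under Assumption~\ref{as:owf}, the guarantee of \cite{lfm} cannot be supplemented by a general polynomial comparison between the size of an independently sampled block and the size of the global model. The advantage suggested there does occur on some data, and it can be superpolynomial. On other data it is reversed, however short the block is. Taking $E=\{\gamma\}$ and letting $H$ be the complement of a small neighborhood of $\gamma$ shows that the useful first steps can be confined to an arbitrarily narrow window.

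The results have several limits. The lower bound concerns the FM loss and does not exclude other samplers; indeed, our data are easy to sample. Theorem~\ref{thm:lfm}(c) is a failure of generation for global FM, but for LFM it concerns only the first step, which later steps might repair. The upper bounds show that small fields exist, and do not show that training finds them. They control total variation rather than $\chi^2$, and their polynomial degrees depend on $E$, $H$, $\gamma_0$ and $\delta$. We compare only with global FM from the standard normal source.

Removing the complexity assumption for these examples would be a major result. Their target fields are computable in polynomial space, so an unconditional superpolynomial bound would imply $\mathsf{PSPACE}\not\subset\mathsf{P}/\mathrm{poly}$.

Two questions remain. The condition $3a^2+a'^2>2$ keeps the two samples from being readable at the same time, and it would be interesting to remove it. It would also be useful to find conditions on the data under which shorter blocks are always easier.

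\end{document}
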